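# THE LIMIT LAW OF THE ERROR IN STATISTICAL IMAGE RESTORATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lattice image of least Dirichlet energy compatible with observations under bounded additive and multiplicative noise is studied. The noise is independent and identically distributed over the pixels, with power-law behaviour at the ends of its range. At an interior point near which the image is $C^3$ and has nonzero Laplacian, the restoration error is non-random to first order. It is found explicitly, and its fluctuations are shown to converge to Whittle's Gaussian field. In an area of constant brightness enclosed by a smooth jump of one sign, the first-order error is the boundary blow-up solution of a semilinear equation and does not depend on the size of the jump.

## 1. INTRODUCTION

When noise has known bounds, each observation confines the brightness of a pixel to an interval. Dubonos, Gaifullin and Ushakov [1] proposed to restore the image by minimizing a functional over all functions passing through these intervals. They proved strong consistency for functionals whose sublevel sets are compact in the uniform metric. One of the two functionals in their numerical example, the Dirichlet integral $T_2$, lacks this property in the plane. We ask what the error of the $T_2$ restoration actually looks like.

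Let the lattice have step $1/n$, and let the noise be independent between pixels. Suppose that a given end of the interval falls within $t$ of the true brightness with probability about $ct^\alpha$. We prove that where the image $f$ is smooth and $\Delta f>0$, the error is asymptotically

$$\left(\frac{\alpha\,\Delta f}{2\pi c}\,\frac{\log n}{n^2}\right)^{1/(\alpha+1)}\left(1+\frac{\mathcal W}{\sqrt{\alpha(\alpha+2)\log n}}\right).$$

Here $\mathcal W$ is, on an explicit length scale, the Gaussian field with covariance $|z|K_1(|z|)$ introduced by Whittle [2]. In an area of constant brightness, at a distance of $s$ pixels from a smooth jump, $1\ll s\ll n$, the error is an explicit multiple of $(s^{-2}\log s)^{1/\alpha}$, whatever the contrast. We also find its profile across the whole area.

To our knowledge no limit law for this estimate has been obtained before. The theory of regression with errors concentrated at an endpoint [3, 4] deals with local polynomial fits. That many small obstacles act as a lower-order term determined by capacity is a classical idea [5, 6], and [7, 8] give first-order limits for random obstacles. Our Lemma 3 uses correctors of this kind. The closest fluctuation theorem we know is that of Figari, Orlandi and Teta [9], for the linear Dirichlet problem outside random balls. In the present problem the set of active obstacles is unknown, and the solution itself selects their density. Lemma 2 is related to the hitting estimates used for Laplacian interpolation in [10].

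## 2. NOTATION AND AUXILIARY RESULTS

Let $f\ge0$ be a bounded function on $[0,1]^2$. The pixels are the points of $\{0,\dots,n\}^2$, and $f_n(x)=f(x/n)$. As in [1], one observes $Y=(1+e)f_n+k$ and puts

$$q_1=\frac{Y-b_1}{1+a_1},\qquad q_2=\frac{Y+b_2}{1-a_2}.$$

The restored image $F=F_n$ is any measurably chosen minimizer of

$$T[v]=\sum_{x\sim y}(v(x)-v(y))^2\quad\text{subject to}\quad q_1\le v\le q_2,$$

the sum being over the edges of the lattice. Throughout we assume:

(a) the pairs $(e(x),k(x))$ are independent and have a common law on $[-a_2,a_1]\times[-b_2,b_1]$, not depending on $n$; here $0\le a_1,a_2<1$.

For a brightness $y\ge0$ define the nonnegative gaps

$$\xi_y^+=\frac{(a_2+e)y+b_2+k}{1-a_2},\qquad \xi_y^-=\frac{(a_1-e)y+b_1-k}{1+a_1}.$$

At a pixel of brightness $y$ we have $q_1=y-\xi_y^-$ and $q_2=y+\xi_y^+$. The second condition concerns a compact interval $I$ of brightnesses, possibly a single point:

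(b) there are $\alpha,\theta>0$ and positive Lipschitz functions $c_\pm$ on $I$ such that, uniformly in $y\in I$,

$$P(\xi_y^\pm\le t)=c_\pm(y)\,t^\alpha(1+O(t^\theta)),\qquad t\downarrow0 .$$

We write $Lv(x)=\sum_{y\sim x}(v(y)-v(x))$ for the lattice Laplacian, $B(x,R)$ for an open lattice disc, and $\partial D$ for the outer vertex boundary of $D$. A pixel is *inner* if it has four neighbours. "W.h.p." means with probability tending to 1. At inner pixels minimality gives

$$LF>0\ \Rightarrow\ F=q_2,\qquad LF<0\ \Rightarrow\ F=q_1. \tag{1}$$

Every statement below has a mirror image, obtained by replacing $(F,q_1,q_2)$ with $(-F,-q_2,-q_1)$.

We use two facts from [11, Theorems 4.4.4 and 6.3.8]. A lattice harmonic function bounded by 1 in a disc of radius $R$ has increments $O(1/R)$ in the concentric disc of radius $R/2$. There is a function $\Gamma$ on $\mathbb Z^2$ with

$$L\Gamma=\mathbf 1_{\{0\}},\qquad \Gamma(0)=0,\qquad \Gamma(x)=\tfrac1{2\pi}\log|x|+\kappa+O(|x|^{-2}).$$

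By the maximum principle, the Green function of $-L$ in $B=B(x_0,R)$ therefore satisfies

$$G_B(x,y)=\frac1{2\pi}\log\frac{R}{1+|x-y|}+O(1),\qquad x\in B,\ |y-x_0|\le R/2. \tag{2}$$

**Lemma 1.** *Let $D$ be a set of inner pixels. Suppose that $v\ge F$ on $\partial D$, that $v\ge q_1$ on $D$, and that at each point of $D$ either $Lv\le0$ or $v\ge q_2$. Then $v\ge F$ on $D$.*

PROOF. At a positive maximum of $F-v$ we have $q_1\le v<F\le q_2$, so $LF\ge0\ge Lv$. The neighbours are then maximum points too. Thus the maximum spreads to $\partial D$, which is impossible. ∎

**Lemma 2.** *Let $R\ge2$ and let $B(x_0,2R)$ consist of inner pixels. Suppose that on this disc*

$$q_1\le\phi,\qquad q_2\le\phi+\xi,\qquad L\phi\le\gamma,$$

*where $\gamma\ge0$, the $\xi(x)\in[0,t_*]$ are independent, and $P(\xi(x)\le t)\ge c_0t^\alpha$ for $0<t\le t_*$. For every $A>0$ there is $C=C(A,c_0,t_*,\alpha)$ such that, with probability at least $1-CR^{-A}$,*

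$$F\le\phi+C(R^{-2}\log R)^{1/\alpha}+\gamma R^2\quad\text{on }B(x_0,R).$$

PROOF. Adding $\gamma(R^2-|x-x_0|^2/4)$ to $\phi$, we may assume $\gamma=0$. By (1), $v=(F-\phi)_+$ is subharmonic in the disc. Also $v\le\xi$ there.

Let $m=\lceil C_0\sqrt{\log R}\rceil$ with $C_0\ge1$. For $t\le t_*$ let $s=\lceil C_1t^{-\alpha/2}\rceil$. Choose $C_1$ so that any $s\times s$ square in the disc contains a pixel with $\xi\le t$ with probability at least $3/4$. Put $R(t)=C_2ms$, where $C_2$ is a large absolute constant.

Suppose that $R(t)+1\le R/2$ and $x\in B(x_0,3R/2)$. Consider the squares $x+2s(i,j)+[0,s)^2$, $0\le i,j<m$. By Hoeffding's inequality, with probability at least $1-e^{-m^2/8}$ at least half of them contain such a pixel. Choose one from each of these squares, obtaining a set $Z$, and put

$$h=\sum_{z\in Z}G_{B(x,R(t))}(\cdot,z).$$

By (2), $h(x)\ge m^2/2$, whereas on $Z$

$$h\le C\log R+C\sum_{j\le m}j\log(C_2m/j)\le C_3m^2 .$$

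Let $M$ be the maximum of $v$ on $\partial B(x,R(t))$. The inequality $v\le t+M(1-h/(C_3m^2))$ holds on this boundary and on $Z$. Its right side is harmonic in the rest of $B(x,R(t))$. Hence, with an absolute constant $c_1\in(0,1)$,

$$v(x)\le t+(1-c_1)M. \tag{3}$$

Put $t_j=t_0\lambda^j$, where $\lambda=(1-c_1/2)/(1-c_1)>1$ and $t_0=C_4(R^{-2}\log R)^{1/\alpha}$. For $C_4$ large,

$$\sum_{t_j\le t_*}(R(t_j)+1)\le Cmt_0^{-\alpha/2}\le R/2.$$

For $C_0$ large, (3) holds with the required probability for all $O(R^2\log R)$ pairs $(x,t_j)$ with $t_j\le t_*$. On this event, a pixel with $v\ge2t_j/c_1$ has within distance $R(t_j)+1$ a pixel with $v\ge2t_{j+1}/c_1$. A pixel of $B(x_0,R)$ with $v\ge2t_0/c_1$ would thus start a chain in $B(x_0,3R/2)$ along which $v$ eventually exceeds $t_*$. This is impossible. ∎

In the next lemma $\ell\to\infty$ is a length measured in pixels, and

$$g=\frac{\log\ell}{2\pi},\quad \omega=\frac{\log g}{g},\quad \delta=g^{-3/10},\quad r=\ell g^{-10},\quad H(t)=\frac{t_+^{\alpha+1}}{\alpha+1}.$$

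A pixel $x$ has coordinates $z$ obtained from $x/\ell$ by a rigid motion, and functions of $z$ are also regarded as functions of $x$. Let $\mathcal O$ be either a fixed bounded domain with piecewise smooth boundary or the square $(-g^{1/6},g^{1/6})^2$. The set $D$ of pixels with $z\in\mathcal O$ is assumed to consist of inner pixels.

Call a random set $X\subset D$ *sparse* if pixels belong to it independently, with probabilities $O(g\ell^{-2})$. W.h.p. the points of a sparse set lie farther than $3r$ from each other, farther than $3r$ from $\partial D$, and farther than $2\ell/g$ from any one prescribed pixel. Indeed, the expected numbers of violations are $O(g^{7/3-20})$, $O(g^{7/6-10})$ and $O(1/g)$.

Let $S=G_{B(0,r)}(\cdot,0)$, extended by zero, and let $g_0=S(0)$. Then

$$0\le S\le g_0=g(1+O(\omega)),\qquad LS=\sigma-\mathbf 1_{\{0\}},$$

where $\sigma$ is a symmetric probability distribution on $\partial B(0,r)$. The function $\bar G=g-\Gamma-S$ satisfies $L\bar G=-\sigma$. The expansion of $\Gamma$ and the maximum principle in $B(0,r)$ give

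$$\bar G(x)=\frac1{2\pi}\log\frac{\ell}{\max(|x|,r)}-\kappa+O(1/r). \tag{4}$$

**Lemma 3.** *Let $\zeta(x)\ge0$ be independent, and let $\varepsilon>0$, the function $\phi$ and the constant $\beta$ be non-random. Suppose that, uniformly for $x\in D$ and bounded $t\ge0$,*

$$P(\zeta(x)\le t)=g\ell^{-2}(t^\alpha+O(\omega)),\qquad \ell^2L\phi/\varepsilon=\beta+O(\omega). \tag{5}$$

*Put $u=(F-\phi)/\varepsilon$. Let $V(z)$ be non-random and bounded in $C^3$ near $\overline{\mathcal O}$, uniformly in $\ell$.*

*(i) Suppose that $q_1\le\phi$, $q_2\le\phi+\varepsilon\zeta$, $V\ge0$ and $\Delta V+\beta\le H(V)-g^{-1/2}$ on $D$. Then w.h.p. the inequality $u\le V$ on $\partial D$ implies $u\le V+\delta$ on $D$.*

*(ii) Suppose that $q_2\ge\phi+\varepsilon\zeta$ and $\Delta V+\beta\ge H(V)+g^{-1/2}$ on $D$. Then w.h.p. the inequality $u\ge V$ on $\partial D$ implies $u\ge V-\delta$ at all pixels of $D$ at distance at least $r$ from the sparse set $\{\zeta<V\}$.*

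PROOF. Put $\nu=(V-\zeta)_+/g_0$ on $D$ and $\nu=0$ elsewhere. By (5), $E\nu=\ell^{-2}(H(V)+O(\omega))$ on $D$. Let $Z=\bar G*(\nu-E\nu)$.

For $x\in D\cup\partial D$, formula (4) shows that $Z(x)$ is a sum of independent centred terms of size $O(\omega)$, with total variance $O(g^{-2/3}\log^2g)$. Bernstein's inequality gives

$$P(|Z(x)|>\delta/4)\le2\exp(-c\,g^{1/15}/\log^2g).$$

Apply this on a net of mesh $r/g$, which needs $O(g^{23})$ points. W.h.p. $\sum(\nu+E\nu)\le g^{1/2}$. Then by (4) the value of $Z$ at any pixel differs by $O(g^{-1/2})$ from its value at the nearest net point. Moreover $S*E\nu=O(gr^2\ell^{-2})$. Hence the function

$$v=V-(\bar G+S)*(\nu-E\nu)$$

w.h.p. satisfies $|v-(V-S*\nu)|\le\delta/3$ on $D\cup\partial D$. On $D$ we have

$$\ell^2L(\phi/\varepsilon+v)=\Delta V+\beta-H(V)+O(\omega)+\ell^2\nu. \tag{6}$$

Since $\{\nu>0\}$ is sparse, w.h.p. the function $V-S*\nu$ equals $\zeta$ where $\nu>0$, is at most $\zeta$ elsewhere in $D$, and equals $V$ on $\partial D$. If $V\ge0$, it is also at least $-Cr/\ell$.

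In case (i), these facts and (6) allow us to apply Lemma 1 to $\phi+\varepsilon(v+\delta/2)$. This gives $u\le V+\delta$. In case (ii), the function $\phi+\varepsilon(v-\delta/2)$ is subharmonic and at most $q_2$. The mirror image of Lemma 1 gives $u\ge V-S*\nu-\delta$. ∎

## 3. LIMIT LAW FOR SMOOTH IMAGES

Let $p$ be an interior point of the square with $\Delta f(p)\ne0$. The symbol $\pm$ denotes the sign of $\Delta f(p)$, and $K_0,K_1$ are the modified Bessel functions of the second kind. Put

$$\varepsilon_n=\left(\frac{\alpha|\Delta f(p)|}{2\pi c_\pm(f(p))}\,\frac{\log n}{n^2}\right)^{1/(\alpha+1)},\qquad \ell_n=n\left(\frac{\varepsilon_n}{(\alpha+1)|\Delta f(p)|}\right)^{1/2}.$$

**THEOREM 1.** *Let $f$ be $C^3$ near $p$, with $\Delta f(p)\neq0$, and let (b) hold on an interval containing the values of $f$ near $p$. Let $x_{n,1},\dots,x_{n,m}$ be pixels with $(x_{n,i}-np)/\ell_n\to z_i$. Then the variables*

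$$\sqrt{\alpha(\alpha+2)\log n}\,\left(\pm\frac{(F_n-f_n)(x_{n,i})}{\varepsilon_n}-1\right)$$

*converge jointly in law to a centred Gaussian vector with covariances $|z_i-z_j|K_1(|z_i-z_j|)$, understood as 1 when $z_i=z_j$.*

*Moreover, the number of pixels of $B(np,\ell_n)$ at which $LF_n\ne0$, divided by $\log n$, tends in probability to $\alpha/(2\alpha+2)$.*

PROOF. By symmetry assume $\Delta f(p)>0$. In the setting of Lemma 3 take

$$\ell=\ell_n,\quad \varepsilon=\varepsilon_n,\quad z=(x-np)/\ell,\quad \phi=f_n,\quad \zeta=(q_2-f_n)/\varepsilon,$$

and let $\mathcal O$ be the large square. The definitions give

$$c_+(f(p))\,\varepsilon^\alpha\ell^2=\frac{\alpha\log n}{2\pi(\alpha+1)}=g(1+O(\omega)),\qquad \frac{\ell^2\Delta f(p)}{n^2\varepsilon}=H(1). \tag{7}$$

Both $\varepsilon$ and the diameter of $D/n$ are bounded by a negative power of $n$. Therefore (5) holds with $\beta=H(1)$. Below we discard finitely many events whose probabilities tend to zero. Put $\rho=\log^2g$. The symbol $O^*(t)$ denotes a quantity that is $O_P(t\log^Cg)$ for some $C$.

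*Step 1. The first-order term.* Cover $D\cup\partial D$ by $O(g^{1/3})$ discs of radius $\ell$. Lemma 2 and its mirror image, with $\gamma=Cn^{-2}$, give $|u|\le M$ on this set, for a constant $M\ge2$. The functions

$$V_\pm=1\pm\bigl(\delta+(M+1)g^{-1/3}|z|^2\bigr)$$

satisfy $V_-\le u\le V_+$ on $\partial D$. Also $\Delta V_\pm=o(\delta)$ and $\pm(H(V_\pm)-H(1))\ge\delta/2$, so Lemma 3 applies to them.

Let $X$ be the set of pixels of $D$ at which one of the two gaps is at most $M\varepsilon$. It is sparse and contains $\{\zeta<V_-\}$. We obtain

$$|u-1|\le3\delta\quad\text{for }|z|\le5\rho,\text{ outside the discs }B(x,r),\ x\in X. \tag{8}$$

*Step 2. An exact equation.* Put $\mu=LF/\varepsilon$ on $D$ and $\mu=0$ elsewhere. By (1), $\mu$ is supported on $X$. We remove the logarithmic singularities of $u$ by setting $w=u+S*\mu-1$. Then

$$Lw=\sigma*\mu-Lf_n/\varepsilon\quad\text{on }D. \tag{9}$$

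Outside the discs in (8) we have $w=u-1$. Inside each of them $Lw=O(\ell^{-2})$, because the points of $X$ are $3r$-separated. The maximum principle gives $|w|\le4\delta$ for $|z|\le4\rho$.

At a point of $X$ in this region, $u=1+w-g_0\mu$. If $\mu<0$ there, then $u>0$, whereas (1) requires $u\le0$. If $\mu>0$, then $u=\zeta$. If $\mu=0$, then $1+w\le\zeta$. Off $X$ we have $\zeta>2$. Consequently

$$\mu=(1+w-\zeta)_+/g_0\quad\text{for }|z|\le4\rho. \tag{10}$$

In this region the set $\{\mu\neq0\}$ thus lies between $\{\zeta\le1-5\delta\}$ and $\{\zeta\le1+5\delta\}$. The number of points of either set in $B(np,\ell)$ has mean $\pi g(1+o(1))$ and variance $O(g)$. With (7), this proves the last assertion of the Theorem.

Let $B$ be the set of pixels with $|z|<3\rho$. From (9) and (10),

$$\sum_B\mu+\sum_B|Lw|=O^*(1). \tag{11}$$

*Step 3. Linearization.* Let $x_*$ be one of the pixels $x_{n,i}$. Let $\mathcal K(z)=K_0(|z|)/(2\pi)$ be the fundamental solution of $1-\Delta$. Let $\vartheta$ be a fixed smooth compactly supported probability density, rescaled to have support in $|z|\le g^{-2}$. Fix a smooth $\chi$ with $0\le\chi\le1$, equal to 1 for $|z|\le1/2$ and to 0 for $|z|\ge1$. Put

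$$\Phi=(\mathcal K*\vartheta)\,\chi(\cdot/\rho),\qquad \varphi(x)=\Phi((x-x_*)/\ell).$$

Then $0\le\Phi\le C\log g$ and $|\nabla\Phi|\le Cg^6$. The third derivatives of $\Phi$ are bounded by a power of $g$, and $\Phi\to\mathcal K$ in $L^1$ and $L^2$. Since $\mathcal K$ and its derivatives decay exponentially,

$$\varphi-\ell^2L\varphi=\vartheta((x-x_*)/\ell)+O(g^{-2}). \tag{12}$$

No point of $X$ lies within $2\ell/g$ of $x_*$. So in $B(x_*,\ell/g)$ the function $w$ equals $u-1$ and differs by $O(g^{-2})$ from a bounded harmonic function. Hence $w=u(x_*)-1+O(1/g)$ within distance $\ell g^{-2}$ of $x_*$. Multiply (12) by $\ell^{-2}w$, sum by parts and use (9):

$$u(x_*)-1=\sum\varphi\,\bigl(\ell^{-2}w+Lf_n/\varepsilon-\sigma*\mu\bigr)+O(1/g).$$

As $|\sigma*\varphi-\varphi|\le Cg^{-4}$, replacing $\sigma*\mu$ by $\mu$ costs $O^*(g^{-4})$.

Put $\nu=(1-\zeta)_+/g_0$ and $\tau=\mathbf 1_{\{\zeta\le1\}}/g_0$. By (5) and (10),

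$$E\nu=Lf_n/\varepsilon+O(\omega\ell^{-2}),\qquad E\tau=\ell^{-2}(1+O(\omega)),$$

$$|\mu-\nu-w\tau|\le4\delta g_0^{-1}\mathbf 1_{\{|\zeta-1|\le4\delta\}}.$$

The right side of the last inequality has expectation $O(\delta^2\ell^{-2})$. Writing $\eta=\varphi\,(\tau-E\tau)$, we arrive at

$$u(x_*)-1=-\sum\varphi\,(\nu-E\nu)-\sum w\eta+O_P(\delta^2). \tag{13}$$

Note that $\delta^2=o(g^{-1/2})$.

*Step 4. The second sum is negligible.* The function $w$ depends on $\eta$, so we estimate this sum by duality. We have $\sigma*w-w=S*Lw$ and $\sum S\le Cgr^2$. At points of $X$, therefore, $|\sigma*w-w|\le Cgr^2\ell^{-2}$. Use this bound for the part $\varphi\tau$ of $\eta$, and (11) for the part $\varphi E\tau$. We get

$$\sum w\eta=\sum w\,(\sigma*\eta)+O^*(g^{-19}).$$

Let $\psi$ solve $-L\psi=\sigma*\eta$ in $B$ and vanish outside $B$. Put $\chi_1=\chi(z/(3\rho))$, which equals 1 on the support of $\sigma*\eta$. Summation by parts and Cauchy's inequality give

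$$\Bigl|\sum w\,(\sigma*\eta)\Bigr|\le T[\chi_1w]^{1/2}\,T[\psi]^{1/2}.$$

By (11) and $|w|\le4\delta$,

$$T[\chi_1w]=-\sum\chi_1^2\,wLw+\sum_{x\sim y}w(x)w(y)(\chi_1(x)-\chi_1(y))^2=O^*(\delta).$$

For $y$ in the support of $\varphi$ put $\sigma_y=\sigma(\cdot-y)$. The potential $G_B\sigma_y$ differs from $\bar G(\cdot-y)$ by a function harmonic in $B$, so it is $O(\log g)$ by (4). The $\eta(y)$ are independent and centred, whence

$$E\,T[\psi]=\sum_y\operatorname{Var}\eta(y)\,\langle\sigma_y,G_B\sigma_y\rangle\le C\,\frac{\log g}{g}\,\ell^{-2}\sum\varphi^2\le C\omega .$$

Thus $\sum w\eta=O^*(\delta^{1/2}g^{-1/2})=o_P(g^{-1/2})$.

*Step 5. The Gaussian limit.* After multiplication by $\sqrt g$, the first sum in (13) consists of independent centred terms bounded by $Cg^{-1/2}\log g$. By (5),

$$g\ell^2\operatorname{Var}\nu(x)\to\int_0^12(1-t)t^\alpha\,dt=\frac{2}{(\alpha+1)(\alpha+2)}$$

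uniformly in $x$. For the test functions $\varphi_i,\varphi_j$ of two of our pixels,

$$\ell^{-2}\sum\varphi_i\varphi_j\to(\mathcal K*\mathcal K)(z_i-z_j)=\frac{|z_i-z_j|K_1(|z_i-z_j|)}{4\pi}.$$

Lindeberg's theorem applies. By (7), $2\pi g(\alpha+1)(\alpha+2)\sim\alpha(\alpha+2)\log n$, which is the stated normalization. ∎

**COROLLARY.** *Let $Q$ be a closed rectangle in the open square. Let $f$ be $C^3$ near $Q$, and let (b) hold on an interval containing its values there. Put $\lambda_n=(n^{-2}\log n)^{1/(\alpha+1)}$ and*

$$U_n(p)=\frac{(F_n-f_n)(\lfloor np\rfloor)}{\lambda_n},\qquad U_\infty=\pm\left(\frac{\alpha|\Delta f|}{2\pi c_\pm(f)}\right)^{1/(\alpha+1)},$$

*where $\pm$ is the sign of $\Delta f$. Then $E\int_Q|U_n-U_\infty|^q\to0$ for every $1\le q<\infty$. In particular, the mean $L^q(Q)$ error is $o(\lambda_n)$ if and only if $\Delta f=0$ on $Q$.*

PROOF. Apply Lemma 2 and its mirror image with $R=tn\lambda_n^{1/2}$. Since always $|U_n|\le C/\lambda_n$, taking $t=1$ and $A$ large bounds every moment of $U_n(p)$ uniformly in $n$ and $p$. It remains to check convergence in probability at each $p$. If $\Delta f(p)\ne0$, this follows from Theorem 1. If $\Delta f(p)=0$, we may take $\gamma=o(n^{-2})$ and obtain $|U_n(p)|\le Ct^{-2/\alpha}+o(1)$ w.h.p., for every $t>0$. ∎

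## 4. THE ERROR CAUSED BY A BOUNDARY BETWEEN TWO AREAS

Let $\Omega\subset\mathbb R^2$ be a bounded domain with $C^\infty$ boundary. We need the following facts about the equation $\Delta V=H(V)$.

The equation obeys the comparison principle. Its Dirichlet problem with a positive constant boundary value has a positive solution, smooth up to the boundary. All positive solutions in a domain share a locally uniform interior bound [12, 13]. There is exactly one positive solution $W$ in $\Omega$ that tends to $+\infty$ at $\partial\Omega$ [14].

**THEOREM 2.** *Let $N$ be an open subset of $(0,1)^2$, and let $f_0\ge0$, $J>0$. Suppose that $f\ge f_0$ in $N$, that $f=f_0$ in $N\cap\Omega$, and that $f\ge f_0+J$ in $N\setminus\overline\Omega$. Let (b) hold for $I=\{f_0\}$, and put $c=c_+(f_0)$. The following limits hold in probability.*

*(i) Let $x_n/n\in\Omega$ tend to a point of $N\cap\partial\Omega$, and let $s_n=\operatorname{dist}(x_n,n\,\partial\Omega)\to\infty$. Then*

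$$\left(\frac{s_n^2}{\log s_n}\right)^{1/\alpha}(F_n(x_n)-f_0)\to\left(\frac{(\alpha+1)(\alpha+2)}{\pi\alpha^2c}\right)^{1/\alpha}.$$

*(ii) Let $\overline\Omega\subset N$ and $x_n/n\to p\in\Omega$. Then*

$$\left(\frac{2\pi c\,n^2}{\log n}\right)^{1/\alpha}(F_n(x_n)-f_0)\to W(p).$$

*If instead $f\le f_0$ in $N$ and $f\le f_0-J$ in $N\setminus\overline\Omega$, the same limits hold for $f_0-F_n(x_n)$, with $c=c_-(f_0)$.*

PROOF. By symmetry it suffices to treat the upward jump. Take $\ell=s_n$ in case (i) and $\ell=n$ in case (ii). Define $\varepsilon$ by $c\varepsilon^\alpha=g\ell^{-2}$, and put $\phi=f_0$, $\zeta=\xi^+_{f_0}/\varepsilon$. Then (5) holds with $\beta=0$.

Both $q_1$ and $q_2$ increase with the brightness. Hence over $N$ we have $q_2\ge f_0+\varepsilon\zeta$ and $q_1\ge f_0-\xi^-_{f_0}$, with equality over $N\cap\Omega$. Over $N\setminus\overline\Omega$ we have

$$q_2\ge f_0+J',\qquad q_1\ge f_0+J'-\xi^-_{f_0},\qquad J'=J\,\frac{1-a_2}{1+a_1}.$$

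Apply Lemma 2 and its mirror image on finitely many discs with radii proportional to $\ell$. For each fixed $d>0$, on bounded sets of $z$, we obtain w.h.p.

$$|u|\le Cd^{-2/\alpha}\quad\text{inside }n\Omega,\text{ at distance}\ge d\ell\text{ from its boundary}, \tag{14}$$

$$u\ge J'/(2\varepsilon)\quad\text{outside }n\Omega,\text{ at distance}\ge d\ell\text{ from its boundary}. \tag{15}$$

Here $C$ does not depend on $d$ or on the bounded set. In case (ii), the bound (15) is restricted to compact subsets of $N$. In case (i) we also obtain $u\ge-C$ on bounded sets of $z$.

(i) Choose coordinates in which the boundary point nearest to $x_n$ is the origin and $x_n$ is $(0,1)$. On bounded sets the boundary converges to the line $z_2=0$. The function

$$V_0(t)=\left(\frac{2(\alpha+1)(\alpha+2)}{\alpha^2t^2}\right)^{1/\alpha}$$

solves $V_0''=H(V_0)$, and we must show that $u(x_n)\to V_0(1)$. Fix $\eta\in(0,1/2)$. Choose $R_2>2$, $\eta'\in(\eta,2\eta)$ and $M$ so that

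$$V_0(R_2)+C(R_2/2)^{-2/\alpha}<\eta,\qquad V_0(\eta'-\eta)>C\eta^{-2/\alpha},\qquad M>V_0(\eta)+C\eta^{-2/\alpha}.$$

Consider

$$V_+=V_0(z_2-\eta)+\eta+Mz_1^2/R_1^2\quad\text{on }(-R_1,R_1)\times(\eta',R_2),$$

$$V_-=V_0(z_2+2\eta)-\eta-Mz_1^2/R_1^2\quad\text{on }(-R_1,R_1)\times(-\eta,R_2).$$

For $R_1$ large, $\Delta V_+<H(V_+)$ and $\Delta V_->H(V_-)$ on the closed rectangles. By (14), $u\le V_+$ on the boundary of the first rectangle. On the boundary of the second, $u\ge V_-$: use (15) at the bottom, (14) at the top, and $u\ge-C$ on the sides.

W.h.p. the pixel $x_n$ is at distance at least $r$ from the sparse set in Lemma 3(ii). That lemma therefore gives, w.h.p.,

$$V_0(1+2\eta)-\eta-\delta\le u(x_n)\le V_0(1-\eta)+\eta+\delta .$$

Letting $\eta\to0$ proves (i).

(ii) Take $z=x/n$ and fix $\eta>0$. Let $V_M$ solve the equation in $\Omega$ with boundary value $M$. By the interior bound and uniqueness, $V_M\uparrow W$ as $M\to\infty$. A smooth extension $V$ of $V_M-\eta$ satisfies $\Delta V>H(V)$ on the closure of a slightly larger smooth domain inside $N$. On the boundary of that domain $u\ge V$ by (15). Lemma 3(ii) gives $u(x_n)\ge V_M(p)-2\eta$ w.h.p.

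For small $d$ let $\Omega_d$ consist of the points of $\Omega$ farther than $d$ from $\partial\Omega$. Let $W_d$ solve the equation in $\Omega_d$ with a constant boundary value greater than both $C(d/2)^{-2/\alpha}$ and $\max_{\partial\Omega_d}W$. By (14), Lemma 3(i) applies to $W_d+\eta$. Thus $u(x_n)\le W_d(p)+2\eta$ w.h.p.

By the interior bound and elliptic estimates, the family $W_d$ is locally precompact as $d\to0$, and its limits solve the equation in $\Omega$. They are at least $W$ by comparison, so they equal $W$ by uniqueness. Letting $M\to\infty$, $d\to0$ and $\eta\to0$ proves (ii). ∎

## 5. THE CASE OF UNIFORM NOISE

Let $e$ and $k$ be independent and uniform on their intervals, of lengths $a=a_1+a_2>0$ and $b=b_1+b_2>0$. On compact intervals of positive brightnesses, (b) holds with

$$\alpha=2,\qquad c_+(y)=\frac{(1-a_2)^2}{2aby},\qquad c_-(y)=\frac{(1+a_1)^2}{2aby}.$$

By Theorem 1, where $f$ is smooth and positive and $\Delta f>0$, the restored image is too bright by

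$$\left(\frac{2ab\,f\,\Delta f}{\pi(1-a_2)^2}\,\frac{\log n}{n^2}\right)^{1/3},$$

with Gaussian relative fluctuations of size $(8\log n)^{-1/2}$.

The numerical example of [1] concerns two areas of brightness 0 and 1. At brightness 0 the multiplicative noise disappears, so that $\alpha=1$ and $c_+(0)=(1-a_2)/b$. For a smooth boundary between such areas, Theorem 2 gives the following errors at a distance of $s$ pixels, $1\ll s\ll n$:

$$\frac{6b}{\pi(1-a_2)}\,\frac{\log s}{s^2}\ \text{ on the dark side},\qquad -\frac{\sqrt{6ab/\pi}}{1+a_1}\,\frac{\sqrt{\log s}}{s}\ \text{ on the bright side}.$$

Thus the presence of both noise components makes the blur decay by different power laws on the two sides of one boundary.

The small parameter in these limits is a negative power of a logarithm, so they are approached slowly. The limit in Theorem 1 is also not uniform over pixels: by (10), each pixel with $\zeta<1/2$ is in contact with its constraint and has less than half the typical error.
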